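\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Exact Regret Exponents for Learning to Admit in an $M/M/k/k+N$
Queueing System with Time-invariant Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To save memory and processing, a dispatcher may look at an $M/M/k/k+N$ system
only when a job arrives. Adler, Moharrami and Subramanian showed that it can
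still learn whether to admit jobs, with bounded regret if service is fast and
polylogarithmic regret if it is slow. Their policy stores a real number and an
unbounded counter. We determine how far this storage can be reduced. Our
dispatcher carries one of $w$ states from each arrival to the next. Its rule
may be randomized and tuned to the arrival rate $\lambda$ and the horizon $n$,
but it cannot use the arrival index. For a given slow rate $\mu$, a given fast
rate $\nu$ and every fixed $w$, we find all achievable pairs of regret exponents
below one. They depend on the system only through
$r=(\lambda+k\nu)/(\lambda+k\mu)$, and for these exponents continuous monitoring
of the occupancy is worth exactly one extra state. To keep the regret below $1$
at $\nu$ and below $B$ at $\mu$, where $\log n\ll B\le n^{o(1)}$, the least
number of states is asymptotic to $\log n/((r-1)\log(B/\log n))$. Finally,
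$\Theta(\log n)$ states are necessary and sufficient for bounded regret at
every fast rate together with $O(\log n)$ regret at every slow rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Admission control protects call centers, communication links and server farms
from work that costs more than it earns. When the service rate is unknown, the
controller has to learn it from the jobs that it lets in. It often has to do so
with few resources, so one wants to know both how much it must observe and how
much it must remember.

\citet{ams} addressed the first question for the $M/M/k/k+N$ system. Their
dispatcher sees only the inter-arrival times and the occupancy at arrivals. It
should admit whenever there is room if the service rate exceeds a known
threshold $\mu^*$, and block every job otherwise. Their likelihood-based policy
has bounded regret in the first regime. In the second it has regret
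$O(\log^p n)$ over $n$ arrivals, for any chosen $p>1$. They give the memory and
processing cost of continuous monitoring as a reason to sample at arrivals, and
they ask what other sampling schemes can achieve.

We take up the second question. The policy of \citet{ams} updates a real-valued
score and an exploration counter by a rule that does not involve the arrival
index. Any finite-precision implementation of it is thus a time-invariant
finite automaton. We prove regret lower bounds for all such automata, and we
give policies that match them.

Two features separate this problem from classical learning with finite memory.
First, a single observation can be arbitrarily strong evidence of slow service,
because all servers may stay busy through a very long inter-arrival time. Such
evidence is rare, and the dispatcher pays regret while it waits for it. Second,
the queue is itself a memory, which the dispatcher writes to when it admits a
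job. A sharp lower bound must account for both.

Fix rates $\mu<\mu^*<\nu$ and put
\begin{equation}\label{eq:r}
r=\frac{\lambda+k\nu}{\lambda+k\mu}>1 .
\end{equation}
All policies below are time-invariant, may randomize, and may be tuned to
$\lambda$ and $n$. In the first two results they may also be tuned to $\mu$ and
$\nu$. Our contributions are as follows.

\noindent\textbf{1. Exact exponents for fixed memory.} Let $a,b\in[0,1)$. With
$L+1$ states and sampling at arrivals, regret at most $n^{a+o(1)}$ at $\mu$ and
at most $n^{b+o(1)}$ at $\nu$ is achievable if and only if
\begin{equation}\label{eq:region}
\bigl(1+j(r-1)\bigr)a+b\ \ge\ 1+r^{\,j-L}
\quad\text{for some } j\in\{1,\dots,L\}.
\end{equation}
With continuous monitoring of the occupancy, $L$ states give exactly the same
region (Theorem~\ref{thm:fixed}). For given $\mu$ and $\nu$, the size of the
waiting room plays no role.

\noindent\textbf{2. A sharp constant for growing memory.} For $p>1$, the least
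number of states that gives regret at most $1$ at $\nu$ and at most $\log^p n$
at $\mu$ is
\[
(1+o(1))\,\frac{\lambda+k\mu}{k(\nu-\mu)(p-1)}\cdot\frac{\log n}{\log\log n}.
\]
Theorem~\ref{thm:growing} covers every subpolynomial regret budget that grows
faster than $\log n$.

\noindent\textbf{3. The memory needed for logarithmic regret.} Order $\log n$
states, that is, $\log_2\log n+O(1)$ bits, are necessary and sufficient for
bounded regret at all rates above $\mu^*$ together with $O(\log n)$ regret at
all rates below $\mu^*$ (Theorem~\ref{thm:log}). Here the policy knows nothing
about the distance from the true rate to $\mu^*$.

\subsection{Related Work}

\textbf{Queueing systems.} \citet{csz} learn the optimal threshold of a
continuously observed $M/M/1$ queue with bounded or polylogarithmic regret.
\citet{wbz} treat several job classes with unknown arrival rates. Like
\citet{ams}, these works do not limit the learner's memory. Dispatcher memory is
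treated as a resource by \citet{gtz}, for load balancing with known rates.

\textbf{Learning with finite memory.} This subject goes back to
\citet{robbins}; see \citet{bos} for a survey. The closest earlier work is that
of \citet{hc} on testing and of \citet{ch} on the two-armed bandit. They find
the best long-run error of a time-invariant automaton in terms of the extreme
values of the likelihood ratio. We borrow two of their ideas. One is to walk on
a line of states, using extreme observations and artificial randomization. The
other is to sort states by their stationary likelihood ratio and to balance the
flows across cuts.

Their lower bound is zero when the likelihood ratio is unbounded, as it is
here, so the question becomes one about finite horizons. Finite-sample testing
was studied by \citet{fh} and \citet{cfh}. We know of no earlier determination
of regret exponents for every memory size. Our lower bound adds two steps to the
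cut argument: it prices each jump in likelihood ratio in admissions, and it
shows that the occupancy does not multiply the number of useful states. Rules
that may use the time index are known to be much stronger \citep{cover}, and our
lower bounds do not cover them.

\textbf{Bandits with small space.} \citet{lpsy} obtain logarithmic regret with
a constant number of machine words. \citet{lh} show that a fixed probabilistic
automaton cannot have vanishing average regret. We count individual states, and
we let the automaton depend on the horizon.

\subsection{Organization}

Section~\ref{sec:model} defines the policies and the regret.
Section~\ref{sec:policy} builds the dispatching policy, and
Section~\ref{sec:lower} proves the inequality behind all our lower bounds.
Section~\ref{sec:main} combines them to prove the three theorems.
Section~\ref{sec:conclusion} lists open questions.

\section{Problem Formulation}\label{sec:model}

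Jobs arrive in a Poisson stream of known rate $\lambda$ to $k$ exponential
servers with a common unknown rate. There are $N\ge0$ waiting places, and we
write $K=k+N$. Arrivals are numbered $i=0,1,\dots$. Arrival $i$ comes $T_i$ time
units after its predecessor and finds $N_i$ jobs in the system, with $N_0=0$. We
set $A_i=1$ if it is admitted and $A_i=0$ otherwise; $N_i=K$ forces $A_i=0$. The
occupancy after the decision is $S_i=N_i+A_i$. For a service rate $\mu$, let
$\theta_\mu=\lambda+k\mu$, so that $r=\theta_\nu/\theta_\mu$.

\begin{Definition}\label{def:policy}
A \emph{$w$-state policy} has a memory $Z_i\in\{1,\dots,w\}$. It consists of a
law for $(Z_0,A_0)$ and one Markov kernel, used at every $i\ge1$, that draws
$(Z_i,A_i)$ given $Z_{i-1}$ and the current observation. The policy is
\emph{sampled} if the observation is $(T_i,N_i)$. It is \emph{monitored} if the
observation is $T_i$ together with the whole occupancy path between arrivals
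$i-1$ and $i$. We put
\[
L=w-1\ \text{ for sampled policies},\qquad L=w\ \text{ for monitored policies}.
\]
\end{Definition}

Only what is carried past an arrival counts as memory. The current observation,
the description of the kernel and the randomization are free. Consider any
scheme that inspects the occupancy between arrivals, whether periodically, at
Poisson times or adaptively. If its timers restart at each arrival and it
carries only $w$ states past each arrival, then it is a monitored policy.

As in \citet{ams}, the benchmark is the better of two policies: $\pi_a$, which
admits whenever there is room, and $\pi_b$, which never admits. It is $\pi_a$
above a known threshold $\mu^*>0$ and $\pi_b$ below it. When $N=0$, the
threshold is the ratio of the holding cost rate to the reward per job. We use no
other property of $\mu^*$.

\begin{Definition}[\citealp{ams}]
Let $A_i^*$ be the actions of the benchmark at service rate $\mu\ne\mu^*$. The
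regret of a policy after $n$ arrivals is
$\Rg_\mu(n)=\bigl|\E_\mu\sum_{i<n}(A_i-A_i^*)\bigr|$.
\end{Definition}

For a sequence of policies $(\pi_n)$, the symbol $\Rg_\mu(n)$ denotes the regret
of $\pi_n$. The next lemma, proved in Appendix~\ref{app}, ties the regret to the
occupancy.

\begin{Lemma}\label{lem:regret}
For every policy and all $\mu<\mu^*<\nu$,
\begin{gather*}
\sum_{i<n}\Pb_\mu(S_i>0)\le\Bigl(1+\frac\lambda\mu\Bigr)\Rg_\mu(n),\\
\frac{\nu}{\lambda+\nu}\sum_{i<n}\Pb_\nu(S_i=0)\ \le\ \Rg_\nu(n)\ \le\
\sum_{i<n}\Pb_\nu(A_i=0,\ N_i<K).
\end{gather*}
\end{Lemma}

\section{Proposed Finite-memory Dispatching Policy}\label{sec:policy}

\subsection{Probes}

Our policies ignore most arrivals. In the sampled model, arrival $i$ is a
\emph{probe} if $N_i=K$, and its \emph{reading} is $T_i$. In the monitored
model, arrival $i$ is a probe if $S_{i-1}=K$ and $N_i=0$, and its reading is the
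time from arrival $i-1$ to the next departure.

A \emph{probe automaton} has finitely many working states and follows $\pi_a$.
At each probe it uses the reading and fresh randomness either to choose its next
working state or to \emph{close}. Once closed, it blocks the current job and all
later ones. Let $\tau\le\infty$ be the number of probes up to and including the
closing one.

\begin{Lemma}\label{lem:probe}
In either model, a probe automaton with $L$ working states is a $w$-state
policy, with $w$ and $L$ related as in Definition~\ref{def:policy}. At any
service rate $\mu$, the readings are i.i.d.\ exponential with rate $\theta_\mu$.
For $\mu<\mu^*<\nu$,
\[
\Rg_\mu(n)\le C_\mu\,\E_\mu[\tau\wedge n],\qquad
\Rg_\nu(n)\le n\,\Pb_\nu(\tau\le n),
\]
where $C_\mu$ depends only on $\lambda,\mu,k,N$.
\end{Lemma}

\begin{proof}
A sampled policy spends one more state to record that it has closed. A monitored
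policy does not need this state. Before closing, $S_i\ge1$ always holds, and the
closing arrival leaves $S_i=0$. Since $S_{i-1}$ is part of the observation, it
suffices to block whenever $S_{i-1}=0$.

Now run $\pi_a$ forever, and list the types (arrival or departure) of the
successive events. Given this list, the times between events are independent and
exponential, with rate $\lambda+\mu\min(s,k)$ at occupancy $s$. The list
determines which arrivals are probes, and the readings are distinct holding
times at occupancy $K$. Hence the readings are i.i.d.\ with rate $\theta_\mu$,
and they are independent of the indices of the probes. So is $\tau$.

From any occupancy, a probe occurs within $K+1$ arrivals with probability
bounded away from zero. The $j$th probe therefore has mean index at most
$C_\mu j$. The number of admissions among the first $n$ arrivals is at most the
index of probe $\tau\wedge n$, which gives the first bound. The second follows
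from Lemma~\ref{lem:regret}, because no job that finds room is blocked before
closing.
\end{proof}

\subsection{The Learning Algorithm}

Fix $\mu<\mu^*<\nu$, a time scale $D$ with $D^{r-1}\ge2$, and $m_0\in(0,D)$. For
$z\ge1$ define
\begin{equation}\label{eq:weights}
d_z=\frac1{\max(D,m_{z-1})},\qquad m_z=\tfrac12\,m_{z-1}\,d_z^{\,1-r}.
\end{equation}
The sequence $(m_z)$ is nondecreasing. Algorithm~\ref{alg} moves on a ladder
with $L$ rungs. Long readings push it down, and coin tosses push it up. Below
the starting rung, all moves take about $D$ probes. Above it, the time scales
grow rapidly. The dispatcher can afford this because it seldom reaches the upper
rungs when service is slow.

\begin{algorithm}[ht]
\caption{Ladder policy with working states $1,\dots,L$}\label{alg}
\begin{algorithmic}[1]
\STATE Start in state $z=z_0:=\min\{j:m_j\ge D\}$ and follow $\pi_a$.
\STATE At each probe, with reading $U$, toss a fair coin.
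\STATE On heads, move to $z-1$ if $U>\theta_\mu^{-1}\log(1/d_z)$.
       Close on reaching $0$.
\STATE On tails, if $z<L$, move to $z+1$ with probability $d_{z+1}/2$.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:ladder}
If $D\le n\le m_L$, then Algorithm~\ref{alg} satisfies
\[
\Rg_{\mu'}(n)\le4C_{\mu'}LD\ \text{ for all }\mu'\le\mu,\qquad
\Rg_{\nu'}(n)\le Ln\,m_0/D\ \text{ for all }\nu'\ge\nu .
\]
\end{Proposition}

\begin{proof}
Couple two service rates by using the same coins and proportional readings. At
each probe the two ladders can move only in a common direction, so they never
cross. Thus $\tau$ is stochastically increasing in the service rate, and it is
enough to bound $\E_\mu\tau$ and $\Pb_\nu(\tau\le n)$.

At rate $\mu$, the move $z\to z-1$ has probability $d_z/2$. For $z\ge2$, the
move $z-1\to z$ has probability $d_z/4$. Let $v_z$ be the expected number of
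probes processed in state $z$, and put $v_0=0$. The ladder closes almost surely,
so counting net crossings of each edge gives
\[
\tfrac12v_zd_z-\tfrac14v_{z-1}d_z=\mathbf 1\{z\le z_0\}.
\]
Since $d_z=1/D$ for $z\le z_0$, we get $v_z\le v_{z-1}/2+2D$. Hence $v_z\le4D$
and $\E_\mu\tau\le4LD$.

At rate $\nu$, the move $z\to z-1$ has probability $d_z^r/2$. Write the expected
number of the first $n$ probes that are processed in state $z$ as $h_zm_z$. By
\eqref{eq:weights},
\[
c_z:=\tfrac12m_zd_z^r=\tfrac14m_{z-1}d_z .
\]
For $z\ge2$, the expected net number of downward crossings of the edge
$\{z-1,z\}$ is therefore $c_z(h_z-h_{z-1})$. If $z\le z_0$, this number is
nonnegative, so $h_{z-1}\le h_z$. If $z>z_0$, it is at least $-1$ and $c_z=1/4$,
so $h_{z-1}\le h_z+4$. As $h_L\le n/m_L\le1$, we obtain $h_1\le4L$. Consequently
$\Pb_\nu(\tau\le n)=h_1c_1\le Lm_0/D$. Lemma~\ref{lem:probe} completes the
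proof.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

In this section we fix $\mu<\mu^*<\nu$ and $\gamma\in(0,1/(r-1))$. Constants may
depend on $\lambda,\mu,\nu,k,N,\gamma$. They never depend on $w$, on $n$ or on
the policy.

\subsection{The Joint Chain of Memory and Occupancy}

Under a $w$-state policy, $(Z_i,S_i)$ is a time-homogeneous Markov chain on
$(K+1)w$ states $x=(z,s)$. Let $P$ and $Q$ be its transition matrices at rates
$\mu$ and $\nu$. Its initial law $\rho$ is the same at both rates and is
supported on $\{s\le1\}$.

\begin{Lemma}\label{lem:lr}
The matrices $P$ and $Q$ have the same zero entries, and their rows agree at
states with $s=0$. There is $C_1\ge1$ such that, for all states $x$, all sets of
states $\cE$ and all $y\ge1$,
\begin{equation}\label{eq:lr}
Q(x,\cE)\le C_1P(x,\cE),\qquad P(x,\cE)-y\,Q(x,\cE)\le C_1y^{-\gamma}.
\end{equation}
\end{Lemma}

\begin{proof}
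Consider one inter-arrival period in which the occupancy falls from $s$ to $j$.
Let $H$ be the time integral of the number of busy servers over the period. The
likelihood ratio of the path at rate $\nu$ against rate $\mu$ is
\[
\Lambda=(\nu/\mu)^{s-j}e^{-(\nu-\mu)H}\in\bigl(0,(\nu/\mu)^K\bigr],
\]
and $\Lambda=1$ if $s=0$. There is a function $\varphi$ of the path, with values
in $[0,1]$, such that $P(x,\cE)=\E_\mu\varphi$ and
$Q(x,\cE)=\E_\mu[\varphi\Lambda]$. This proves every claim except the last
inequality. For that one,
\[
\E_\mu[\varphi(1-y\Lambda)]\le\Pb_\mu(\Lambda<1/y)
\le y^{-\gamma}\,\E_\mu e^{\gamma(\nu-\mu)H}.
\]
Given $j$, the variable $H$ is a sum of at most $K$ independent exponential
variables, one for each positive occupancy $l$ that is visited. Their rates are
$\mu+\lambda/\min(l,k)\ge\theta_\mu/k$. Since $k(\nu-\mu)/\theta_\mu=r-1$, the
last expectation is at most $(1-\gamma(r-1))^{-K}$.
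\end{proof}

We turn the horizon $n\ge3$ into a stationary problem by restarting the chain.
Put $\eta=(\log n)/n<1/2$ and
\[
\tilde P(x,\cdot)=(1-\eta)P(x,\cdot)+\eta\rho,\qquad
p=\eta\sum_{i\ge0}(1-\eta)^i\rho P^i .
\]
Define $\tilde Q$ and $q$ from $Q$ in the same way. Then $p\tilde P=p$ and
$q\tilde Q=q$, and Lemma~\ref{lem:lr} also holds for $\tilde P,\tilde Q$. The
laws $p$ and $q$ have the same support, and we discard all other states. Since
$(1-\eta)^n\le1/n\le\eta$, Lemma~\ref{lem:regret} gives, with
$C_0=1+\lambda/\mu$,
\begin{equation}\label{eq:ab}
p(s>0)\le C_0\eta\,(1+\Rg_\mu(n)),\qquad q(s=0)\le C_0\eta\,(1+\Rg_\nu(n)).
\end{equation}

\subsection{A Covering Inequality}

Call $\ell_x=\log(q_x/p_x)$ the \emph{level} of state $x$. Small regret forces
the levels to span a long interval. We show that, apart from a small exceptional
set, this interval is covered by only $L$ pieces, although the chain has up to
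$(K+1)w$ states. The length of each piece is paid for in admissions at rate
$\mu$. Write $t^+=\max(t,0)$.

\begin{Proposition}\label{prop:cover}
There is a constant $C\ge4$ with the following property. Suppose that
$\alpha,\beta\in(0,1/C]$, $p(s>0)\le\alpha$ and $q(s=0)\le\beta$. Then there are
at most $L$ triples $(y_i,\sigma_i,n_i)$, with $y_i\in\mathbb R$,
$\sigma_i,n_i\ge0$, $\sum_i\sigma_i\le2\alpha$ and $\sum_in_i\le(K+1)w$, such
that every $t\in I:=[\log(4\beta),-\log(4\alpha)]$, outside a set of Lebesgue
measure at most $Cw$, satisfies
\begin{equation}\label{eq:cover}
0<y_i-t\le\gamma^{-1}\bigl(\log(\sigma_i/\eta)+t^+\bigr)+Cn_i
\quad\text{for some }i .
\end{equation}
\end{Proposition}

\begin{proof}
For $t\in I$, separating the states with $s=0$ from the others gives
\begin{equation}\label{eq:half}
p(\ell>t)\le\alpha+e^{-t}\beta\le\tfrac12,\qquad
q(\ell\le t)\le\beta+e^t\alpha\le\tfrac12 .
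\end{equation}
Let $\varepsilon>0$ be the probability, at rate $\mu$, that a full system
empties before the next arrival. Put $C_2=(2C_1)^{1+\gamma}$ and
$C_3=4C_2/\varepsilon$. Choose a constant $\Gamma$ with $e^\Gamma\ge2C_1$ and
$C_3e^{-\gamma\Gamma}\le1/2$.

Sort the states by decreasing level, and cut the list wherever two consecutive
levels differ by at least $\Gamma$. This gives \emph{clusters}
$\cC_1,\dots,\cC_J$, numbered from the top. For $j<J$, let $t_j$ be the highest
level in $\cC_{j+1}$, and let $t_j+g_j$ be the lowest level in $\cC_j$. Thus
$g_j\ge\Gamma$. Let $\cU_j=\cC_1\cup\dots\cup\cC_j$, and let $\cD_j$ be its
complement. By stationarity,
\[
F_j:=\sum_{x\in\cU_j}p_x\tilde P(x,\cD_j)=\sum_{x\in\cD_j}p_x\tilde P(x,\cU_j).
\]
Define $F_j'$ in the same way from $q$ and $\tilde Q$, and put $F_0=F_J=0$.
Finally, let
\[
\alpha_j=p(\cC_j\cap\{s>0\}),\qquad M_0=0,\qquad
M_j=e^{-\gamma g_j}(M_{j-1}+\alpha_j)\quad(1\le j<J).
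\]
Since $e^{-\gamma g_j}\le1/2$ and $\sum_j\alpha_j\le\alpha$, we have
$\sum_jM_j\le\alpha$.

\medskip\noindent\emph{Step 1: little flow crosses a wide gap.}
Apply the first inequality of \eqref{eq:lr} to the flow from $\cD_j$ to $\cU_j$.
This gives
\begin{equation}\label{eq:up}
F_j'\le C_1e^{t_j}F_j .
\end{equation}
With $\kappa=2C_1e^{t_j}$, the flow in the other direction therefore satisfies
\[
\tfrac12F_j\le F_j-\frac{F_j'}\kappa
=\sum_{x\in\cU_j}p_x\Bigl[\tilde P(x,\cD_j)
-\frac{e^{\ell_x}}\kappa\,\tilde Q(x,\cD_j)\Bigr].
\]
Here $e^{\ell_x}/\kappa\ge1$, so the terms with $s=0$ are nonpositive. We bound
the other terms by the second inequality of \eqref{eq:lr}, using
$\ell_x-t_j\ge g_i+\dots+g_j$ for $x\in\cC_i$. The result is
\begin{equation}\label{eq:flow}
F_j\le C_2\sum_{i\le j}\alpha_ie^{-\gamma(g_i+\dots+g_j)}=C_2M_j .
\end{equation}

\noindent\emph{Step 2: few clusters can retain mass.}
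We mark some clusters as \emph{anchored}, in such a way that
\begin{enumerate}
\item[(A)] if $\cC_j$ is not anchored, then
$\alpha_j\le(4/\varepsilon)(F_{j-1}+F_j)$;
\item[(B)] at most $L$ anchored clusters lie entirely above level $\log(4\beta)$.
\end{enumerate}
Note that the stationary flow of $\tilde P$ into $\cC_j$, and the flow out of
it, are each at most $F_{j-1}+F_j$.

For a monitored policy, a cluster is anchored if it contains a state with $s=1$.
There are at most $w=L$ such clusters, so (B) holds. Suppose that $\cC_j$ is not
anchored. Then $\cE=\cC_j\cap\{s>0\}$ is contained in $\{s\ge2\}$. An arrival to
an empty system leaves $s\le1$, so the flow out of $\cE$ is at least
$(1-\eta)\varepsilon\alpha_j$. It equals the flow into $\cE$. That flow comes
entirely from outside $\cC_j$, because $\tilde P$ cannot move from $s=0$ to
$s\ge2$. This proves (A).

For a sampled policy, let $G(t)$ be the probability, at rate $\mu$, that $K$
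jobs all leave within time $t$. A system with fewer jobs empties stochastically
sooner. Hence, for every $s$, the law of the next observation dominates the
measure $\lambda e^{-\lambda t}G(t)\,dt$ on $\{N_i=0\}$, whose mass is
$\varepsilon$. The policy does not see $s$. So there are probability laws
$\psi_1,\dots,\psi_w$ with
\[
P\bigl((z,s),\cdot\bigr)\ge\varepsilon\,\psi_z\qquad\text{for all }z,s .
\]
A cluster is anchored if some $\psi_z$ gives it mass greater than $1/2$. At most
$w$ clusters are anchored. From any state of another cluster $\cC_j$, the chain
$\tilde P$ leaves $\cC_j$ with probability at least $\varepsilon/4$. Therefore
$p(\cC_j)\le(4/\varepsilon)(F_{j-1}+F_j)$, which implies (A). By
\eqref{eq:flow}, the clusters that are not anchored have total $p$-mass at most
$8C_2\alpha/\varepsilon$, and this is below $1/2$ when $C$ is large. But
$p(\ell\le\log(4\beta))\ge1/2$ by \eqref{eq:half}. Thus some anchored cluster
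contains a state of level at most $\log(4\beta)$, and (B) holds with $L=w-1$.

\medskip\noindent\emph{Step 3: every other cluster gains only a constant.}
Let $j<J$, and suppose that $\cC_j$ is not anchored. By (A) and \eqref{eq:flow},
\[
M_j\le e^{-\gamma g_j}\bigl(M_{j-1}+C_3M_{j-1}+C_3M_j\bigr).
\]
As $C_3e^{-\gamma g_j}\le1/2$, the last term can be absorbed on the left. With
$C_4=2(1+C_3)$,
\begin{equation}\label{eq:rec}
M_j\le C_4\,e^{-\gamma g_j}M_{j-1}.
\end{equation}

\noindent\emph{Step 4: the covering.}
For each anchored cluster $\cC_i$ counted in (B), let $y_i$ be its highest level
and let $\sigma_i=M_{i-1}+\alpha_i$. Let $n_i$ be the number of states in
$\cC_i$ and in the run of non-anchored clusters that directly follows it. Then
$\sum\sigma_i\le2\alpha$ and $\sum n_i\le(K+1)w$.

The exceptional set is the union of the closed intervals spanned by the levels
of the individual clusters. Its measure is at most $\Gamma(K+1)w$. Take $t\in I$
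outside it. By \eqref{eq:half} there are levels on both sides of $t$, so
$t_j<t<t_j+g_j$ for some $j<J$. Moreover, $p(\cD_j)\ge1/2$ and
$q(\cU_j)\ge1/2$. The restarts alone give $F_j\ge\eta\rho(\cU_j)/2$ and
$F_j'\ge\eta\rho(\cD_j)/2$. One of $\rho(\cU_j)$ and $\rho(\cD_j)$ is at least
$1/2$, so \eqref{eq:up} and \eqref{eq:flow} yield
\[
C_2M_j\ge F_j\ge\frac{\eta\,e^{-t^+}}{4C_1}.
\]
In particular $M_j>0$. By \eqref{eq:rec} and $M_0=0$, some cluster $\cC_i$ with
$i\le j$ is anchored. Take the largest such $i$. This cluster lies above $t$, so
it is counted in (B). Iterating \eqref{eq:rec} gives
\[
\frac{\eta\,e^{-t^+}}{4C_1C_2}\le M_j
\le C_4^{\,j-i}\,\sigma_i\,e^{-\gamma(g_i+\dots+g_j)} .
\]
Finally, $j-i<n_i$ and $0<y_i-t\le\Gamma n_i+g_i+\dots+g_j$. Taking logarithms
proves \eqref{eq:cover}.
\end{proof}

\section{Finite-time Performance Analysis}\label{sec:main}

\subsection{Fixed Memory}

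\begin{Theorem}\label{thm:fixed}
Fix $\mu<\mu^*<\nu$, $w\ge1$ and one of the two observation models. Let $r$ be
given by \eqref{eq:r} and $L$ by Definition~\ref{def:policy}. For
$a,b\in[0,1)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some sequence of $w$-state policies has $\Rg_\mu(n)\le n^{a+o(1)}$
and $\Rg_\nu(n)\le n^{b+o(1)}$ along an infinite set of horizons.
\item[(ii)] The pair $(a,b)$ satisfies \eqref{eq:region}.
\item[(iii)] Some sequence of $w$-state policies has $\Rg_{\mu'}(n)=O(n^a)$ for
every $\mu'\le\mu$ and $\Rg_{\nu'}(n)=O(n^b)$ for every $\nu'\ge\nu$.
\end{enumerate}
In particular, the infimum of $\max\{\Rg_\mu(n),\Rg_\nu(n)\}$ over $w$-state
policies is $n^{e_L+o(1)}$, where $e_0=1$ and
\[
e_L=\min_{1\le j\le L}\frac{1+r^{\,j-L}}{2+j(r-1)}\qquad(L\ge1).
\]
\end{Theorem}

\begin{proof}
Define
\[
x_0=a+b-1,\qquad
x_{j+1}=x_j+(r-1)\max(a,x_j)=\max\{x_j+(r-1)a,\ rx_j\}.
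\]
As $x_0<a$, the sequence takes additive steps while it is below $a$ and
multiplicative steps afterwards. Both kinds of step are increasing maps, so no
other choice of steps gives a larger value. For $L\ge1$, it follows that
\[
x_L=\max_{1\le j\le L}r^{L-j}\bigl(x_0+j(r-1)a\bigr).
\]
Hence (ii) is equivalent to $x_L\ge1$. Both conditions fail when $L=0$.

\emph{(ii) implies (iii).} Condition \eqref{eq:region} forces $a>0$. Let
$c=2^{1/(r-1)}$, and run Algorithm~\ref{alg} with $D=cn^a$ and $m_0=cn^{x_0}$.
By induction, \eqref{eq:weights} gives $m_z=cn^{x_z}$. Thus $m_0<D\le n\le m_L$
for large $n$. Since $nm_0/D=n^b$, Proposition~\ref{prop:ladder} gives (iii).
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Fix $\gamma\in(0,1/(r-1))$. By \eqref{eq:ab},
Proposition~\ref{prop:cover} applies with $\alpha=n^{a-1+o(1)}$ and
$\beta=n^{b-1+o(1)}$. Then $\sigma_i/\eta\le n^{a+o(1)}$ and $n_i=O(1)$. Pass to
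a subsequence on which the number of triples is constant and each $y_i/\log n$
has a limit $\bar y_i\in[-\infty,\infty]$.

Let $u\in(b-1,1-a)$. The exceptional set has bounded measure, so we may apply
\eqref{eq:cover} at some $t=u\log n+O(1)$. In the limit,
\[
u\le\bar y_i\le f(u):=u+\gamma^{-1}(a+u^+)\quad\text{for some }i .
\]
Put $u_0=b-1$ and $u_{j+1}=f(u_j)\ge u_j$. Suppose that $u_j<1-a$, and let $u$
decrease strictly to $u_j$. One index $i$ serves infinitely often, and it
satisfies $\bar y_i\in(u_j,u_{j+1}]$. If $u_L<1-a$, we would obtain $L+1$
disjoint intervals, each containing one of at most $L$ numbers. Therefore
$u_L\ge1-a$. As $\gamma\uparrow1/(r-1)$, the quantity $u_L+a$ tends to $x_L$.
Hence $x_L\ge1$.

The last assertion follows by taking $a=b$ and noting that the regret is at most
$n$.
\end{proof}

\begin{Remark}
Two states already allow learning without knowledge of $\mu$ and $\nu$. Admit
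until an arrival finds the system full after an inter-arrival time longer than
$(\log n)/\theta_{\mu^*}$, and then close. By Lemma~\ref{lem:probe}, the regret
is $O(n^{1-k|\mu-\mu^*|/\theta_{\mu^*}})$ at every $\mu\ne\mu^*$. The exponents
$a=\theta_\mu/\theta_{\mu^*}$ and $b=2-\theta_\nu/\theta_{\mu^*}$ satisfy
$ra+b=2$. So this one rule lies on the boundary of \eqref{eq:region} with $L=1$
for every pair $\mu<\mu^*<\nu$ with $\theta_\nu\le2\theta_{\mu^*}$.
\end{Remark}

\begin{Remark}
Figure~1 of \citet{ams} uses $\lambda=k=5$ and the rates $1.05$ and $2.05$, for
which $r\approx1.49$. Sampled policies with two, three and four states then have
optimal exponents $e_1\approx0.80$, $e_2\approx0.67$ and $e_3\approx0.56$. With
continuous monitoring, the same exponents are reached with one, two and three
states.
\end{Remark}

\subsection{Growing Memory}

The constants in Proposition~\ref{prop:cover} do not depend on $w$, so we may
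let $w$ grow with $n$.

\begin{Lemma}\label{lem:growing}
Fix $\mu<\mu^*<\nu$ and $\gamma\in(0,1/(r-1))$. There is a constant $C'$ such
that, in either model, every sequence of $w_n$-state policies with
$\Rg_\mu(n),\Rg_\nu(n)\le n^{o(1)}$ satisfies
\begin{equation}\label{eq:growing}
(1-o(1))\log n\le
w_n\Bigl[\gamma^{-1}\log\Bigl(1+\frac{\Rg_\mu(n)}{w_n}\Bigr)+C'\Bigr].
\end{equation}
\end{Lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the right-hand sides in \eqref{eq:ab}. Both are
$n^{-1+o(1)}$. Apply Proposition~\ref{prop:cover} on $[\log(4\beta),0]$, where
$t^+=0$, and compare lengths. By concavity of the logarithm,
\[
\log\frac1{4\beta}
\le Cw_n+\sum_i\Bigl[\gamma^{-1}\log\Bigl(1+\frac{\sigma_i}\eta\Bigr)+Cn_i\Bigr]
\le C(K+2)w_n+\frac{w_n}\gamma\log\Bigl(1+\frac{2\alpha}{\eta w_n}\Bigr).
\]
It remains to note that
$1+2\alpha/(\eta w_n)\le(1+2C_0)(1+\Rg_\mu(n)/w_n)$.
\end{proof}

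\begin{Theorem}\label{thm:growing}
Fix $\mu<\mu^*<\nu$. Let $B(n)\le n^{o(1)}$ satisfy $B(n)/\log n\to\infty$. In
either model, the least number of states of a policy with $\Rg_\mu(n)\le B(n)$
and $\Rg_\nu(n)\le1$ is
\[
(1+o(1))\,\frac{\log n}{(r-1)\log\bigl(B(n)/\log n\bigr)} .
\]
The lower bound still holds if the constraint at $\nu$ is relaxed to
$\Rg_\nu(n)\le n^{o(1)}$.
\end{Theorem}

\begin{proof}
Put $D=B(n)/\log n$. Then $D\to\infty$ and $\log n/\log D\to\infty$.

The right-hand side of \eqref{eq:growing} increases with $w_n$ and with
$\Rg_\mu(n)$. Let $0<c<\gamma$. If $w_n\le c\log n/\log D$, that side is at most
\[
\frac{c\log n}{\log D}
\Bigl[\gamma^{-1}\log\Bigl(1+\frac{D\log D}{c}\Bigr)+C'\Bigr]
=\Bigl(\frac c\gamma+o(1)\Bigr)\log n ,
\]
which is impossible for large $n$. Since $c$ and $\gamma$ can be taken
arbitrarily close to $1/(r-1)$, this proves the lower bound.

For the upper bound, use Algorithm~\ref{alg} with this $D$, with
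$m_0=D/(n\log n)$, and with the least $L$ for which $m_L\ge n$. While the
weights are below $D$, each step multiplies them by $D^{r-1}/2$. They therefore
reach $D$ after
\[
\Bigl\lceil\frac{\log(n\log n)}{\log(D^{r-1}/2)}\Bigr\rceil
=(1+o(1))\frac{\log n}{(r-1)\log D}
\]
steps. From then on, $m_z=m_{z-1}^r/2\ge m_{z-1}^{(r+1)/2}$ for large $n$. So
$O(\log(\log n/\log D))$ further steps reach $n$, and this number is of smaller
order. In particular $L=o(\log n)$. Proposition~\ref{prop:ladder} now gives
$\Rg_\mu(n)\le4C_\mu LD\le B(n)$ and $\Rg_\nu(n)\le L/\log n\le1$ for large $n$.
\end{proof}

\subsection{Logarithmic Regret at All Service Rates}

We return to the setting of \citet{ams}, in which the true rate may be
arbitrarily close to $\mu^*$.

\begin{Theorem}\label{thm:log}
\begin{enumerate}
\item[(a)] In either model, suppose that a sequence of $w_n$-state policies has
$\Rg_\mu(n)=O(\log n)$ for one $\mu<\mu^*$ and $\Rg_\nu(n)\le n^{o(1)}$ for one
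$\nu>\mu^*$. Then $w_n=\Omega(\log n)$.
\item[(b)] For $n\ge3$ there are sampled policies with $O(\log n)$ states,
depending only on $n,\lambda,k,N,\mu^*$, such that $\Rg_\nu(n)\le1$ for every
$\nu>\mu^*$ and $\Rg_\mu(n)=O(\log n)$ for every $\mu<\mu^*$. The last constant
depends on $\mu$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Suppose that $\Rg_\mu(n)\le C''\log n$ and that $w_n\le c\log n$ infinitely
often. Then \eqref{eq:growing} gives $1\le c[\gamma^{-1}\log(1+C''/c)+C']$. This
fails for small $c>0$.

(b) Let $h=\lceil\log_2n\rceil$, $J=\lceil\log_2h\rceil$ and
$W_j=\lceil2^{1-j}h\rceil\le h$. We use a probe automaton that passes through
stages $j=1,\dots,J$. In stage $j$ it runs a walk on the integers, started at
$0$. At each probe it tosses a fair coin. On heads, it steps down if the reading
exceeds $4^j(\log2)/\theta_{\mu^*}$. On tails, it steps up with probability
$2^{2^j-4^j}$. It closes on reaching $-W_j$, and it passes the stage on reaching
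$j$. After passing stage $J$ it admits forever. The number of working states is
$1+\sum_j(W_j+j-1)\le2h+J^2+1$.

Let $\nu>\mu^*$. In stage $j$, the ratio of the down probability to the up
probability is at most $2^{-2^j}$. By the gambler's ruin formula, the stage ends
in closing with probability at most $2^{-2^jW_j}\le n^{-2}$.
Lemma~\ref{lem:probe} gives $\Rg_\nu(n)\le J/n\le1$.

Let $\mu<\mu^*$, and put $\delta=1-\theta_\mu/\theta_{\mu^*}\in(0,1)$. In stage
$j$, a move takes at most $2^{4^j+1}$ probes on average. The ratio of the up
probability to the down probability is $2^{2^j-\delta4^j}$. Choose $j_0$,
depending only on $\delta$, so that this ratio is at most
$2^{-\delta4^j/2}\le1/2$ for all $j\ge j_0$. For these $j$, the walk has
downward drift at least $1/3$ per move. The stage then takes at most $3h$ moves
on average, and it is passed with probability at most $2^{-j\delta4^j/2}$.

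In each stage $j<j_0$, the bias and the upper barrier do not depend on $n$. The
mean number of moves is $jW_j$ if the walk is unbiased. Otherwise it is at most
$W_j+j$ divided by the absolute drift. In both cases it is $O(h)$. For all $n$
large enough that $J\ge j_0$, we conclude that
\[
\E_\mu[\tau\wedge n]\le O(h)
+3h\sum_{j>j_0}2^{\,4^j+1-(j-1)\delta4^{j-1}/2}
+n\,2^{-J\delta4^J/2}.
\]
The series converges. The last term tends to zero because $4^J\ge h^2$.
Lemma~\ref{lem:probe} gives $\Rg_\mu(n)=O(\log n)$.
\end{proof}

\begin{Remark}
Corollary~1 of \citet{ams} states an $O(\log n)$ bound for their policy, with an
exploration function $f$ that satisfies $\log f(m)=o(m)$. We have quoted their
$O(\log^pn)$ bound instead, because such an $f$ cannot give $O(\log n)$. Fix any
$C$. Until $C\log n$ jobs have been admitted, their policy accepts each job that
finds room with probability at least $1/f(\lceil C\log n\rceil)=n^{-o(1)}$. It
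thus makes $C\log n$ admissions within $n^{o(1)}$ arrivals on average, and
$\Rg_\mu(n)/\log n\to\infty$ for $\mu<\mu^*$. None of our proofs uses their
regret bounds.
\end{Remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have determined how the regret of a time-invariant dispatcher depends on its
memory. For two given service rates, we found the exact exponents when the
memory is fixed, and the leading constant of the memory needed for subpolynomial
regret above the logarithmic scale. For logarithmic regret at all slow rates, we
found the order of the memory. In each of these results, observing the occupancy
between arrivals is worth no more than one additional state.

Several questions remain. We do not know the best constant in
Theorem~\ref{thm:log}. Theorem~\ref{thm:fixed} treats one slow and one fast
rate, and the achievable exponent profiles over all rates at once are unknown.
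Our policies know the horizon and use coins with small biases, and we have not
measured the cost of giving up either. Finally, the value of $r$ comes from the
exponential tail of the service time. Other service distributions should lead to
different memory requirements, even in the Erlang-B system, where the optimal
policy depends only on the mean.

\appendix
\section{Proof of Lemma~\ref{lem:regret}}\label{app}

At rate $\mu<\mu^*$, the regret is the expected number of admissions among
arrivals $0,\dots,n-1$. This is at least the expected number of departures
before arrival $n$. If $S_i>0$, a departure precedes arrival $i+1$ with
probability at least $\mu/(\lambda+\mu)$. The first inequality follows.

At rate $\nu>\mu^*$, let $V_m(s)$ be the expected number of admissions made by
$\pi_a$ among the next $m$ arrivals, starting from occupancy $s$. Put
$Y_i=\sum_{j\le i}A_j+V_{n-1-i}(S_i)$ and $Y_{-1}=1+V_{n-1}(1)$. The increment
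$Y_i-Y_{i-1}$ would have mean zero if arrival $i$ were handled as $\pi_a$
handles it. Summing over $i<n$ gives
\[
\E_\nu\sum_{i<n}(A_i^*-A_i)=\sum_{i<n}\E_\nu\Bigl[\mathbf 1\{A_i=0,\ N_i<K\}
\bigl(1+V_{n-1-i}(N_i+1)-V_{n-1-i}(N_i)\bigr)\Bigr].
\]
Couple two copies of $\pi_a$ started from $s$ and $s+1$. They share their
arrivals, and every departure from the smaller system is also a departure from
the larger one. Their occupancies differ by one until they merge. They merge
either through an extra departure from the larger system, or through an arrival
that only the smaller system can admit. Hence $0\le V_m(s)-V_m(s+1)\le1$. This
shows that the sum above is nonnegative, and it gives the upper bound on
$\Rg_\nu(n)$.

When $s=0$, the extra departure precedes the next arrival with probability
$\nu/(\lambda+\nu)$. Thus $1+V_m(1)-V_m(0)\ge\nu/(\lambda+\nu)$. Keeping only
the terms with $N_i=0$ gives the lower bound. \qed

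\end{document}
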